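\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\qmf}{\mathfrak{q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\lb}{\bar\lambda}
\newcommand{\E}{\mathrm{E}}
\let\P\relax
\DeclareMathOperator\P{P}

\title{On randomized time-division and its optimality to within a constant gap for classes of broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized time-division is the special case of Marton's coding in which each channel use carries private information for only one receiver. This paper bounds how much any scheme, of any block length, can gain over it on a two-receiver discrete memoryless broadcast channel with common and private messages. $(i)$ For every such channel the gain is at most $12.2+3\omega$ nats, where $\omega$ is a single-letter measure of the overlap between the output laws of distinct inputs. The gain is below $21$ bits, for all alphabet sizes, when the channel to each receiver is orthogonal. This class contains pulse-position modulation, doubly transitive channels and random linear maps, and no ordering of the receivers is assumed. $(ii)$ For every binary input channel used with at most a fraction $\varrho$ of ones, the gain is at most $15.4\,\varrho$ nats. This is informative only for small $\varrho$. $(iii)$ In both classes the UV outer bound can exceed the sum capacity by a factor arbitrarily close to $6/5$, so these results do not follow from it. The exact optimality of randomized time-division for binary inputs remains open.
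\end{abstract}

\section{Introduction}
A sender $X$ is connected to two receivers $Y$ and $Z$ by a broadcast channel $\qmf(y,z|x)$ \cite{cov72}. How much can be lost by using a simple single-letter code in place of the best possible one?

For a long time it seemed possible that Marton's inner bound \cite{mar79} loses nothing. Geng, Gohari, Nair and Yu \cite{ggny} studied this question by asking whether a weighted form of Marton's sum rate factorizes over product channels. They proved that it does when one component is semi-deterministic or more capable, and deduced that the UV outer bound \cite{nae07} is not tight. They also singled out randomized time-division, which attains Marton's bound on binary input channels \cite{gjnw,agn19}, and showed that its natural two-letter version brings no gain.

Huang, Liu and Liu \cite{hll26} have now shown that Marton's bound is not tight in general. They list the binary input case as open; a local form of factorization is known there \cite{nai20}. Auxiliary receivers have given better outer bounds \cite{gn22} and the capacity of some sum channels \cite{gln26}. The recent preprint \cite{sl26} presents a single-letter characterization of the capacity region, which is not used here.

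Since multi-letter gains exist, one would like to know how large they can be. Tse and Yates \cite{ty12} obtained a constant gap for the scalar Gaussian fading broadcast channel. Related optimality results concern the limit of vanishing input cost \cite{ltu03} and the Poisson channel \cite{kne16}. We do not know of an earlier constant-gap result for discrete channels with arbitrary alphabets and unordered, noisy receivers.

In this paper we bound the gap between randomized time-division and capacity for every broadcast channel. The bound depends only on a parameter that is computed for each receiver separately. It is an absolute constant on a class where time-division, superposition coding and the UV outer bound can all be arbitrarily far from capacity.

\subsection{Preliminaries}
All alphabets are finite, $|\Xc|\ge2$, logarithms are natural, and $\log^+z=\max\{\log z,0\}$. The sender has independent uniform messages $M_0,M_1,M_2$ of rates $R_0,R_1,R_2$. Receiver $Y$ must recover $(M_0,M_1)$ and receiver $Z$ must recover $(M_0,M_2)$, with vanishing error probability. The capacity region is the closure of the set of achievable triples \cite{elk11}. When $\Xc=\{0,1\}$, a code has \emph{duty cycle at most $\varrho$} if $\frac1n\sum_i\P(X_i=1)\le\varrho$. Under this constraint the unions below are restricted to $\P(X=1)\le\varrho$.

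Given $p(w,x)$ and a set $\Ac$ of values of $W$, put $I_0=\min\{I(W;Y),I(W;Z)\}$ and
$$I_1=\sum_{w\in\Ac}p(w)I(X;Y|W=w),\qquad I_2=\sum_{w\notin\Ac}p(w)I(X;Z|W=w).$$
For $g\ge0$, let $\Rc_{RTD}(g)$ be the union over $p(w,x)$ and $\Ac$ of the nonnegative triples with
\begin{equation}\label{eq:rtd}
\begin{aligned}
R_0&\le I_0+g, & R_0+R_1&\le I_0+I_1+g,\\
R_0+R_2&\le I_0+I_2+g,\qquad & R_0+R_1+R_2&\le I_0+I_1+I_2+g.
\end{aligned}
\end{equation}

\emph{Inner bound}: (Randomized time-division, see \cite{ggny,elk11}) The region $\Rc_{RTD}(0)$ is achievable. It follows from Marton's bound with $(U,V)=(X,\emptyset)$ on $\Ac$ and $(U,V)=(\emptyset,X)$ off $\Ac$.

If a triple lies in $\Rc_{RTD}(g)$, then lowering each rate by $g$, or to zero if it is smaller than $g$, gives a triple in $\Rc_{RTD}(0)$.

\emph{Outer bound}: (UV outer bound \cite{nae07}) If $(0,R_1,R_2)$ is achievable, then for some $(U,V)\to X\to(Y,Z)$,
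\begin{gather*}
R_1\le I(U;Y),\qquad R_2\le I(V;Z),\\
R_1+R_2\le\min\{I(U;Y)+I(X;Z|U),\ I(V;Z)+I(X;Y|V)\}.
\end{gather*}

\subsubsection{Definitions of some classes of channels}
\begin{definition}
The \emph{overlap} of a channel $\qmf(y|x)$ is
$$\omega_Y=\inf_Q\ \max_{x,\pi}\ \sum_y\qmf(y|x)\log\Big(1+\frac{\sum_{x'}\pi(x')\qmf(y|x')}{Q(y)}\Big).$$
Here $Q$ is a positive distribution on the outputs and $\pi$ is a distribution on $\Xc\setminus\{x\}$. The overlap of a broadcast channel is $\omega=\max\{\omega_Y,\omega_Z\}$.
\end{definition}

The overlap measures how much evidence an output produced by one input gives in favor of the other inputs.

\begin{definition}
A channel is \emph{orthogonal} if there is a $Q$ such that $\sum_y\qmf(y|x)\qmf(y|x')/Q(y)\le1$ for all $x\ne x'$.
\end{definition}

By Jensen's inequality an orthogonal channel has overlap at most $\log2$. The following channels are orthogonal.
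\begin{itemize}
\item \emph{Doubly transitive channels}, whose symmetries can map any ordered pair of distinct inputs to any other. Take $Q$ to be the output law under the uniform input. The matrix $\sum_y\qmf(y|x)\qmf(y|x')/Q(y)$ has row sums $|\Xc|$, diagonal entries at least $1$, and equal off-diagonal entries. Examples are $M$-ary symmetric and erasure channels, and pulse-position modulation over any binary input channel, with or without a fading state common to the slots.
\item \emph{Random linear maps.} Here $X\in\mathbb F_2^d$ and $Y=(G,GX+N)$. The matrix $G$ has a random number of rows and independent uniform entries. The noise $N$ is arbitrary, but independent of those entries. Take $Q$ uniform given $G$, and note that $G(x-x')$ is uniform.
\end{itemize}

\subsection{Organization and summary of results}
Section \ref{sec:fact} proves an approximate factorization of the weighted sum rate (Theorem \ref{th:fact}). Section \ref{sec:cap} uses it to show that the capacity region of every broadcast channel lies in $\Rc_{RTD}(12.2+3\omega)$ (Theorem \ref{th:main}), and that these gaps add over product channels (Corollary \ref{co:prod}). For binary inputs it gives a gap proportional to the duty cycle (Theorem \ref{th:bin}). Section \ref{sec:uv} shows that the UV outer bound gives neither result (Claim \ref{cl:uv}). Two routine arguments are placed in the Appendix.

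These results fall short of settling the binary input question of \cite{ggny}. The constants exceed one bit, so they say nothing about a binary input channel without an input constraint.

\section{The weighted sum rate factorizes approximately}\label{sec:fact}
We first reduce the problem to weighted sums and recall two ways of passing from one letter to $n$ letters. We then introduce a family of model channels, which serve as auxiliary receivers in the sense of \cite{gn22}. The use of a simple model with a random number of delivered nats is in the spirit of the layered erasure model of \cite{ty12}.

\subsection{Definitions and preliminary results}
For a channel $X\to T$, let $h_T(r)$ be $I(X;T)$ when $X\sim r$. For a function $f$ on $\Xc$, write $\langle r,f\rangle=\sum_xr_xf(x)$. Given weights $\la,\mu_1,\mu_2\in[0,1]$, put $\lb=1-\la$ and
$$SR_{RTD}(\qmf,p)=\max_{p(w|x),\Ac}\ \la I(W;Y)+\lb I(W;Z)+\mu_1I_1+\mu_2I_2,\qquad X\sim p.$$
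For $\mu_1=\mu_2=1$ this is the $\la$-sum-rate of randomized time-division in \cite{ggny}.

\begin{lemma}\label{le:mm}
Suppose that a nonnegative triple satisfies $R_0+\mu_1R_1+\mu_2R_2\le g+\max_pSR_{RTD}(\qmf,p)$ for all $\la,\mu_1,\mu_2\in[0,1]$, where $p$ ranges over the permitted input laws. Then it lies in $\Rc_{RTD}(g)$.
\end{lemma}
The proof is in Appendix \ref{app:mm}.

In the next two lemmas the channels act independently on the letters of an arbitrarily distributed $X^n$. The channels and the function $f$ may vary with the letter. Both arguments are standard. The first is the one used for more capable channels \cite{elk11}, and the second is of the kind used for degraded broadcast channels with an eavesdropper \cite{eu09}.

\begin{lemma}\label{le:two}
Let $0\le a\le b$. If $ah_A(r)-bh_B(r)\le\langle r,f\rangle$ for all $r$, then
$$aI(X^n;A^n)-bI(X^n;B^n)\le\sum_i\E f(X_i).$$
\end{lemma}
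\begin{proof}
Let $S_i=(A^{i-1},B_{i+1}^n)$. Replacing the outputs one at a time gives
\begin{equation}\label{eq:tel}
I(X^n;A^n)-I(X^n;B^n)=\sum_i\big[I(X_i;A_i|S_i)-I(X_i;B_i|S_i)\big].
\end{equation}
Also $I(X^n;B^n)=\sum_iI(X_i;B_i|B_{i+1}^n)\ge\sum_iI(X_i;B_i|S_i)$. Subtract $b-a$ times this inequality from $a$ times \eqref{eq:tel}, and apply the hypothesis to the law of $X_i$ given $S_i$.
\end{proof}

\begin{lemma}\label{le:three}
Let $X\to A\to B\to C$ be a degraded chain, and let $a,c\ge0$ with $a+c\le b$. If $ah_A(r)+ch_C(r)-bh_B(r)\le\langle r,f\rangle$ for all $r$, then
$$aI(X^n;A^n)+cI(X^n;C^n)-bI(X^n;B^n)\le\sum_i\E f(X_i).$$
\end{lemma}
\begin{proof}
Let $S_i=(A^{i-1},C_{i+1}^n)$. The chain $(B^{i-1},C_{i+1}^n)\to S_i\to X_i\to(B_i,C_i)$ is Markov. Together with \eqref{eq:tel}, this gives
\begin{align*}
I(X^n;A^n)-I(X^n;C^n)&=\sum_iI(X_i;A_i|C_i,S_i),\\
I(X^n;B^n)-I(X^n;C^n)&=\sum_iI(X_i;B_i|C_i,B^{i-1},C_{i+1}^n)\ge\sum_iI(X_i;B_i|C_i,S_i),\\
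I(X^n;B^n)&=\sum_iI(X_i;B_i|B^{i-1})\ge\sum_iI(X_i;B_i|S_i).
\end{align*}
Combine the three lines with coefficients $a$, $-(a+c)$ and $-(b-a-c)$. Then apply the hypothesis given $S_i$.
\end{proof}

\subsection{List channels}
\begin{definition}
A \emph{profile} $\varphi$ assigns to each $x\in\Xc$ a random variable $\ell_x\ge0$ with finitely many values, called its \emph{rank}. We write
$$\varphi(x,s)=\E\min\{\ell_x,s\},\qquad\sigma(x)=\P(\ell_x>0),\qquad\psi(r)=\sum_xr_x\,\varphi\Big(x,\log\frac1{r_x}\Big).$$
The \emph{list channel} with this profile draws all the ranks independently of each other and of the input. It outputs the ranks and a list $\Lambda\subseteq\Xc$. The list contains the input, and it contains every other $x$ independently with probability $e^{-\ell_x}$.
\end{definition}

The right slope of $\varphi(x,\cdot)$ at $s$ is $\P(\ell_x>s)$. Hence the functions that occur are exactly the concave, piecewise linear, eventually constant functions that vanish at $0$ and have slopes in $[0,1]$.

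\begin{lemma}\label{le:list}
\begin{enumerate}
\item A list channel $T$ satisfies $-\langle r,\sigma\rangle\log2\le h_T(r)-\psi(r)\le\langle r,\sigma\rangle$ for all $r$.
\item Let $A$ and $B$ be list channels. If for every $x$ the slope of $\varphi_A(x,\cdot)$ is everywhere at least that of $\varphi_B(x,\cdot)$, then $B$ is a degraded version of $A$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:list}.

\begin{definition}
A \emph{model} for a broadcast channel consists of profiles $\varphi_Y,\varphi_Z$ and nonnegative functions $\kappa,\epsilon_+,\epsilon_-$ on $\Xc$ such that, for $T\in\{Y,Z\}$,
\begin{equation}\label{eq:model}
\sigma_T\le\kappa,\qquad-\langle r,\epsilon_-\rangle\le h_T(r)-\psi_T(r)\le\langle r,\epsilon_+\rangle\quad\text{for all }r.
\end{equation}
\end{definition}

\subsection{The factorization bound}
Fix the weights and put $\beta_1=\mu_1-\la$ and $\beta_2=\mu_2-\lb$. Then
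\begin{equation}\label{eq:beta}
-\la\le\beta_1\le\lb,\qquad-\lb\le\beta_2\le\la,\qquad\beta_1+\beta_2\le\min\{\mu_1,\mu_2\}.
\end{equation}
Given a model, define
\begin{gather*}
\theta_1=\beta_1\varphi_Y-\lb\varphi_Z,\qquad\theta_2=\beta_2\varphi_Z-\la\varphi_Y,\qquad\theta(x)=\max_{j\in\{1,2\}}\ \max_{s\ge0}\ \theta_j(x,s)\ge0,\\
\Delta=\epsilon_++2\epsilon_-+5(1+\log2)\kappa.
\end{gather*}

\begin{theorem}\label{th:fact}
Consider a product of $n$ broadcast channels, each with its own model and hence its own $\theta$ and $\Delta$. Let $(U,V,W)\to X^n\to(Y^n,Z^n)$, with $U$ and $V$ independent given $W$. Then
\begin{align*}
&\la I(W;Y^n)+\lb I(W;Z^n)+\mu_1I(U;Y^n|W)+\mu_2I(V;Z^n|W)\\
&\qquad\le\sum_i\big[\la I(X_i;Y_i)+\lb I(X_i;Z_i)+\E\theta(X_i)+\E\Delta(X_i)\big].
\end{align*}
\end{theorem}

\begin{proof}
The left side equals
\begin{align*}
&\la I(X^n;Y^n)+\lb I(X^n;Z^n)+\beta_1I(X^n;Y^n|W)+\beta_2I(X^n;Z^n|W)\\
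&\qquad-\mu_1I(X^n;Y^n|U,W)-\mu_2I(X^n;Z^n|V,W).
\end{align*}
The first two terms are at most their single-letter sums. For the others we fix a value of $W$, so that $U$ and $V$ are independent. Write
$$F(T)=I(X^n;T^n),\quad F_U(T)=I(X^n;T^n|U),\quad F_V(T)=I(X^n;T^n|V),\quad[f]=\sum_i\E f(X_i).$$
It suffices to prove that
\begin{equation}\label{eq:goal}
\Gamma:=\beta_1F(Y)+\beta_2F(Z)-\mu_1F_U(Y)-\mu_2F_V(Z)\le[\theta+\Delta].
\end{equation}
For every channel $T$, independence gives $I(U;T^n)\le I(U;T^n|V)\le F_V(T)$. Equivalently,
\begin{equation}\label{eq:ind}
F(T)\le F_U(T)+F_V(T).
\end{equation}

\emph{The case in which some $\beta_j\le0$.} If both are nonpositive then $\Gamma\le0$. Otherwise, by symmetry, let $\beta_2\le0<\beta_1$ and put $\gamma=\mu_2/\lb\in[0,1]$. We have $\mu_1\ge\beta_1$ and $I(U;Y^n)\le\gamma F_V(Y)+(1-\gamma)F(Y)$. Therefore
$$\Gamma\le\gamma\big(\beta_1F_V(Y)-\lb F_V(Z)\big)+(1-\gamma)\big(\beta_1F(Y)-\lb F(Z)\big).$$
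By \eqref{eq:model}, $\beta_1h_Y(r)-\lb h_Z(r)\le\langle r,\theta+\epsilon_++\epsilon_-\rangle$. Since $\beta_1\le\lb$, Lemma \ref{le:two} gives \eqref{eq:goal}.

From now on $\beta_1,\beta_2>0$.

\emph{Step 1: removing the low ranks.} Fix a letter and an input $x$, and drop $x$ from the notation. The definition of $\theta$ says that
\begin{equation}\label{eq:theta}
\beta_1\varphi_Y(s)+\beta_2\varphi_Z(s)-\theta\le\min\{\mu_1\varphi_Y(s),\mu_2\varphi_Z(s)\}\quad\text{for all }s\ge0.
\end{equation}
Take a threshold $s_0\ge0$ and a number $\eta\in[0,1]$, the same for both receivers. Call a rank \emph{low} if it is below $s_0$. If it equals $s_0$, call it low with probability $\eta$. Call it \emph{high} otherwise. For $T\in\{Y,Z\}$ put
$$\varphi_T^{\rm lo}(s)=\E[\min\{\ell_T,s\};\text{low}],\qquad\varphi_T^{\rm hi}=\varphi_T-\varphi_T^{\rm lo},\qquad w_T=\E[\ell_T;\text{low}].$$
Both parts are profiles. The high part is linear on $[0,s_0]$. The low part is at most $w_T$, with equality on $[s_0,\infty)$.

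As $(s_0,\eta)$ varies, $\beta_1w_Y+\beta_2w_Z$ takes every value from $0$ to $\beta_1\E\ell_Y+\beta_2\E\ell_Z$. The last number is at least $\theta$. So we may choose $(s_0,\eta)$ with
\begin{equation}\label{eq:w}
\beta_1w_Y+\beta_2w_Z=\theta.
\end{equation}
With this choice,
\begin{equation}\label{eq:key}
\beta_1\varphi_Y^{\rm hi}(s)+\beta_2\varphi_Z^{\rm hi}(s)\le\min\{\mu_1\varphi_Y(s),\mu_2\varphi_Z(s)\}\quad\text{for all }s\ge0.
\end{equation}
For $s\ge s_0$ this is \eqref{eq:theta}. On $[0,s_0]$ the left side is linear, the right side is concave, and the inequality holds at both ends.

Make this choice for every letter and input, and let $\tilde Y,\tilde Z$ be the list channels with profiles $\varphi_Y^{\rm hi},\varphi_Z^{\rm hi}$. By \eqref{eq:model} and Lemma \ref{le:list},
$$h_Y(r)-h_{\tilde Y}(r)\le\langle r,w_Y+\epsilon_++\kappa\log2\rangle,$$
and likewise for $Z$. Lemma \ref{le:two}, \eqref{eq:w} and $\beta_1+\beta_2\le1$ now give
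\begin{equation}\label{eq:s1}
\beta_1F(Y)+\beta_2F(Z)\le\beta_1F(\tilde Y)+\beta_2F(\tilde Z)+[\theta+\epsilon_++\kappa\log2].
\end{equation}

\emph{Step 2: each receiver dominates what is left.} We show that, for every law of $X^n$,
\begin{equation}\label{eq:s2}
\beta_1F(\tilde Y)+\beta_2F(\tilde Z)\le\mu_2F(Z)+[\beta_1\kappa+\epsilon_-+2(1+\log2)\kappa].
\end{equation}
The channels in \eqref{eq:s2} do not form a degraded chain, so we insert one more. Define
$$\varphi_A(s)=\min\Big\{s,\ \frac{\mu_2\varphi_Z(s)-\beta_2\varphi_Z^{\rm hi}(s)}{\beta_1}\Big\}=\min\Big\{s,\ \frac{(\mu_2-\beta_2)\varphi_Z(s)+\beta_2\varphi_Z^{\rm lo}(s)}{\beta_1}\Big\}.$$
By \eqref{eq:beta}, $\mu_2-\beta_2\ge\beta_1$. The second form therefore shows that $\varphi_A$ is a profile whose slope is everywhere at least that of $\varphi_Z$. Let $A$ and $\hat Z$ be the list channels with profiles $\varphi_A$ and $\varphi_Z$. By Lemma \ref{le:list}, $X\to A\to\hat Z\to\tilde Z$ is a degraded chain.

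The first form, together with \eqref{eq:key} and $\varphi_Y^{\rm hi}(s)\le s$, shows that
$$\varphi_Y^{\rm hi}\le\varphi_A,\qquad\beta_1\varphi_A+\beta_2\varphi_Z^{\rm hi}\le\mu_2\varphi_Z.$$
Taking slopes at $0$ in the second inequality gives $\beta_1\sigma_A+\beta_2\sigma_{\tilde Z}\le\mu_2\kappa\le\kappa$. These facts, Lemma \ref{le:list} and \eqref{eq:model} yield
\begin{align*}
\beta_1\big(h_{\tilde Y}(r)-h_A(r)\big)&\le(\beta_1+\log2)\langle r,\kappa\rangle,\\
\beta_1h_A(r)+\beta_2h_{\tilde Z}(r)-\mu_2h_{\hat Z}(r)&\le(1+\log2)\langle r,\kappa\rangle,\\
\mu_2\big(h_{\hat Z}(r)-h_Z(r)\big)&\le\langle r,\kappa+\epsilon_-\rangle.
\end{align*}
The first and third lines extend to $n$ letters by Lemma \ref{le:two}. The second extends by Lemma \ref{le:three}, since $\beta_1+\beta_2\le\mu_2$. The sum of the three extensions is \eqref{eq:s2}.

Exchanging the roles of the receivers gives
\begin{equation}\label{eq:s2b}
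\beta_1F(\tilde Y)+\beta_2F(\tilde Z)\le\mu_1F(Y)+[\beta_2\kappa+\epsilon_-+2(1+\log2)\kappa].
\end{equation}

\emph{Step 3: using independence.} Apply \eqref{eq:ind} to $\tilde Y$ and to $\tilde Z$. Then apply \eqref{eq:s2b} given $U$ and \eqref{eq:s2} given $V$. This gives
$$\beta_1F(\tilde Y)+\beta_2F(\tilde Z)\le\mu_1F_U(Y)+\mu_2F_V(Z)+[\kappa+2\epsilon_-+4(1+\log2)\kappa].$$
Adding \eqref{eq:s1} proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
Applying \eqref{eq:ind} to $Y$ and $Z$ themselves is the step behind the UV outer bound. It charges $\theta$ once given $U$ and once more given $V$. Removing the low ranks first charges it only once.
\end{remark}

\section{Capacity regions to within a constant gap}\label{sec:cap}
Take a sequence of codes that achieves $(R_0,R_1,R_2)$, and fix the weights. Let $p$ be the average law of the input letters of the code of length $n$. Apply Fano's inequality and Theorem \ref{th:fact} with $(W,U,V)=(M_0,M_1,M_2)$. By concavity of mutual information,
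\begin{equation}\label{eq:conv}
R_0+\mu_1R_1+\mu_2R_2\le\la h_Y(p)+\lb h_Z(p)+\langle p,\theta+\Delta\rangle+o(1).
\end{equation}
The model may depend on $p$, since the $o(1)$ term comes only from Fano's inequality.

In the other direction, take any $W$ and $\Ac$ with $X\sim p$. Let $r$ be the law of $X$ given $W$. Put $j=1$ on $\Ac$ and $j=2$ off $\Ac$. The weighted sum rate of this choice is $\la h_Y(p)+\lb h_Z(p)$ plus the mean of a quantity that equals $\beta_1h_Y(r)-\lb h_Z(r)$ when $j=1$, and $\beta_2h_Z(r)-\la h_Y(r)$ when $j=2$. By \eqref{eq:model} and \eqref{eq:beta},
\begin{equation}\label{eq:ach}
SR_{RTD}(\qmf,p)\ge\la h_Y(p)+\lb h_Z(p)+\E\sum_xr_x\,\theta_j\Big(x,\log\frac1{r_x}\Big)-\langle p,\epsilon_++\epsilon_-\rangle.
\end{equation}
It remains to find a good model, and a $W$ that places each input near the maximizer in $\theta(x)$.

\subsection{General broadcast channels}
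\begin{theorem}\label{th:main}
The capacity region of a two-receiver discrete memoryless broadcast channel with overlap $\omega$ is contained in $\Rc_{RTD}(12.2+3\omega)$. In particular, if the channels to both receivers are orthogonal, then randomized time-division is within $21$ bits of the capacity region.
\end{theorem}

\begin{proof}
\emph{The model.} Fix $\omega'>\omega$, and a $Q$ for which the maximum in the definition of $\omega_Y$ is at most $\omega'$. Let $L_x=\qmf(Y|x)/Q(Y)$, and let $\E_x$ denote expectation given $X=x$. Give $x$ the rank
$$\ell_x=\min\{\log^+L_x,\ \log(1/p_x)\},\qquad Y\sim\qmf(\cdot|x).$$
For an input law $r$, put $\bar L=\sum_xr_xL_x$, so that $h_Y(r)=\sum_xr_x\E_x\log(L_x/\bar L)$. Also put
$$\psi^*(r)=\sum_xr_x\E_x\min\{\log^+L_x,\log(1/r_x)\}.$$
We use the bound $z\log^+(1/z)\le1/e$ several times. First,
$$0\le\psi^*(r)-\psi_Y(r)\le\sum_xr_x\log^+(p_x/r_x)\le1/e.$$

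Since $\bar L\ge r_xL_x$,
$$\log\frac{L_x}{\bar L}=\log\frac{L_x}{\max\{\bar L,1\}}+\log^+\frac1{\bar L}\le\min\Big\{\log^+L_x,\log\frac1{r_x}\Big\}+\log^+\frac1{\bar L}.$$
The output law is $Q\bar L$, so the last term has mean at most $1/e$. Hence $h_Y\le\psi^*+1/e\le\psi_Y+2/e$.

For the lower bound let $S_x=\sum_{x'\ne x}r_{x'}L_{x'}$. Then $\bar L\le\max\{r_xL_x,1\}(1+S_x)$, and so
$$\log\frac{L_x}{\bar L}\ge\min\Big\{\log^+L_x,\log\frac1{r_x}\Big\}-\log^+\frac1{L_x}-\log(1+S_x).$$
Here $\E_x\log^+(1/L_x)\le1/e$ and $\E_x\log(1+S_x)\le\omega'$. Hence $h_Y\ge\psi_Y-1/e-\omega'$.

Treat $Z$ in the same way, with its own reference law. We obtain a model with
$$\kappa=1,\qquad\epsilon_+=2/e,\qquad\epsilon_-=1/e+\omega'.$$

\emph{The choice of $W$.} For each $x$ with $p_x>0$, choose $(j_x,s_x)$ with $\theta_{j_x}(x,s_x)=\theta(x)$. Both profiles are constant beyond $\log(1/p_x)$, so we may assume $p_x\le e^{-s_x}$. Let $\Xc_j=\{x:j_x=j\}$ and $P_j=p(\Xc_j)$. For $x\in\Xc_j$ put
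$$\rho_x=\max\{e^{-s_x},p_x/P_j\}\le1.$$
The conditional law $p(\cdot|\Xc_j)$ lies in the polytope of distributions $r$ on $\Xc_j$ with $r_x\le\rho_x$ for all $x$. It is therefore a mixture of vertices of this polytope. At a vertex, $r_x\in\{0,\rho_x\}$ for all but at most one $x$.

Let $W$ choose $j$ with probability $P_j$, and then a vertex $r$ according to this mixture. Draw $X\sim r$, and let $\Ac$ be the event $j=1$. Then $X\sim p$.

By \eqref{eq:beta}, $\theta_j(x,\cdot)$ is $1$-Lipschitz. When $r_x>0$,
$$\Big|\log\frac1{r_x}-s_x\Big|\le\log\frac{\rho_x}{r_x}+\log(\rho_xe^{s_x})\le\log\frac{\rho_x}{r_x}+\log\frac1{P_j}.$$
At a vertex, the sum $\sum_xr_x\log(\rho_x/r_x)$ has at most one nonzero term, which is at most $1/e$. Also $\E\log(1/P_j)\le\log2$. So the expectation in \eqref{eq:ach} is at least $\langle p,\theta\rangle-1/e-\log2$.

\emph{The gap.} Comparing \eqref{eq:conv} with \eqref{eq:ach} gives $R_0+\mu_1R_1+\mu_2R_2\le SR_{RTD}(\qmf,p)+g+o(1)$, where
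\begin{align*}
g&=2\epsilon_++3\epsilon_-+5(1+\log2)+1/e+\log2\\
&=5+8/e+6\log2+3\omega'\ <\ 12.2+3\omega'.
\end{align*}
Maximize over $p$, let $n\to\infty$ and $\omega'\downarrow\omega$, and apply Lemma \ref{le:mm}. For orthogonal channels, $12.2+3\log2$ nats is less than $21$ bits.
\end{proof}

\begin{remark}
The linear dependence on $\omega$ is necessary. Let $X=(Y,Z)$ range over $[1:N]^2$. Then $\omega\le\log(1+N)$ and the sum capacity is $2\log N$. On the other hand, using $I_0\le\frac12(I(W;Y)+I(W;Z))$,
$$I_0+I_1+I_2\le\log N+\tfrac12\sum_wp(w)\big|H(Y|W=w)-H(Z|W=w)\big|\le\tfrac32\log N.$$
\end{remark}

A product of channels with small overlap can have large overlap, as this example shows. Such products are handled by running randomized time-division on each component, as in \cite{ggny}. The quantities $I(W;Y)$, $I(W;Z)$, $I_1$ and $I_2$ in \eqref{eq:rtd} are then replaced by their sums over the components.

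\begin{corollary}\label{co:prod}
Let $\qmf_1,\dots,\qmf_k$ have overlaps $\omega_1,\dots,\omega_k$. The capacity region of $\qmf_1\times\dots\times\qmf_k$ is contained in the componentwise version of \eqref{eq:rtd} with $g=\sum_m(12.2+3\omega_m)$.
\end{corollary}
\begin{proof}
Theorem \ref{th:fact} allows different channels in different letters, so \eqref{eq:conv} holds with its right side summed over the components. Choose the model and $W$ for each component as above. The proof of Lemma \ref{le:mm} applies to the Minkowski sum of the sets $\mathcal V$ defined there.
\end{proof}

\subsection{Binary input broadcast channels}
For $\Xc=\{0,1\}$, let $\tau\le1$ be the larger of the two total variation distances between the output laws of the inputs $0$ and $1$. At duty cycle $\varrho$, rates of order $\tau\varrho\log(1/\varrho)$ are possible. The next theorem shows that the gain over randomized time-division never has this logarithmic factor, even when the channel varies with $\varrho$.

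\begin{theorem}\label{th:bin}
For every binary input broadcast channel and every $\varrho\in(0,1]$, the capacity region with duty cycle at most $\varrho$ is contained in $\Rc_{RTD}(15.4\,\tau\varrho)$, formed with $\P(X=1)\le\varrho$.
\end{theorem}

\begin{proof}
Identify $p$ and $r$ with the probabilities that they give to the input $1$. Then $p\le\varrho$, and we may assume $p>0$. Put
$$a_y=\qmf(y|0),\qquad b_y=\qmf(y|1),\qquad\delta_y=b_y-a_y.$$
Let $\ell_0=0$. For each $y$ with $\delta_y>0$, let $\ell_1=\min\{\log(b_y/a_y),\log(1/p)\}$ with probability $\delta_y$. Let $\ell_1=0$ with the remaining probability.

Integrating the derivative of $z\log z$ gives, for $r>0$,
$$h_Y(r)=r\sum_{y:\,\delta_y\ne0}\delta_yK_y,\qquad K_y=\int_0^1\log\frac{a_y+v\delta_y}{a_y+vr\delta_y}\,dv.$$
If $\delta_y<0$, the ratio lies in $[1-v,1]$, so $0\le\delta_yK_y\le|\delta_y|$.

If $\delta_y>0$, let $m_y=\min\{b_y/a_y,1/r\}$. The ratio is at most $m_y$. Its numerator is at least $vb_y$, and its denominator is at most $(1+v)b_y/m_y$. Since $\int_0^1\log\frac v{1+v}\,dv=-2\log2$, we get
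$$\log m_y-2\log2\le K_y\le\log m_y.$$
Truncating the ranks at $\log(1/p)$ lowers $r\sum_{\delta_y>0}\delta_y\log m_y$ by at most $\tau r\log^+(p/r)\le\tau p/e$. Treat $Z$ in the same way. We obtain a model with
$$\kappa(x)=\tau x,\qquad\epsilon_+(x)=\tau x+\tau p/e,\qquad\epsilon_-(x)=(2\log2)\,\tau x.$$

Here $\theta(0)=0$, and $\theta(1)=\theta_j(1,s)$ for some $j$ and some $s\le\log(1/p)$. Let $W$ be binary with
$$\P(W=1)=pe^s,\qquad\P(X=1|W=1)=e^{-s},\qquad\P(X=1|W=0)=0,$$
and use this $j$ for both values of $W$. The expectation in \eqref{eq:ach} then equals $\langle p,\theta\rangle$. Comparing with \eqref{eq:conv}, the gap is at most
$$\langle p,\Delta+\epsilon_++\epsilon_-\rangle=(7+2/e+11\log2)\,\tau p\le15.4\,\tau\varrho.$$
Lemma \ref{le:mm} completes the proof.
\end{proof}

\section{The UV outer bound is not within a constant gap}\label{sec:uv}
Let $N\ge7$ and $k\ge1$ be integers, and put $u=k\log2$. Consider the ranks
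$$\ell_Y=\begin{cases}Nu&\text{with probability }2/N,\\0&\text{otherwise,}\end{cases}\qquad\ell_Z=\begin{cases}N^2u&\text{with probability }1/N^2,\\u&\text{otherwise.}\end{cases}$$
Let $\qmf_a$ be the pair of list channels on $2^{N^2k}$ inputs in which every input has these ranks. Both of its channels are orthogonal. Indeed, let $Q$ be the law in which every $x$ is listed independently with probability $e^{-\ell_x}$. Under $Q$ the likelihood ratios $e^{\ell_x}1\{x\in\Lambda\}$ are independent with mean $1$.

Let $\qmf_b$ be the pair of binary input list channels in which the input $1$ has these ranks and the input $0$ has rank $0$. It is used with duty cycle at most $\varrho=2^{-N^2k}$.

\begin{claim}\label{cl:uv}
There is an absolute constant $c$ such that the sum capacity $SR^*$ and the UV sum rate $SR_{UV}$ of $\qmf_a$ satisfy
$$\Big(\frac52-\frac1N\Big)u-c\le SR^*\le\frac52u+c,\qquad SR_{UV}\ge\Big(3-\frac3N\Big)u-c.$$
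The same bounds hold for $SR^*/\varrho$ and $SR_{UV}/\varrho$ on $\qmf_b$.
\end{claim}

\begin{proof}
By Lemma \ref{le:list}, the defining profiles form a model of $\qmf_a$ with $\kappa=\epsilon_+=1$ and $\epsilon_-=\log2$. The profiles are linear between $0$ and the points below, and constant afterwards.
$$\begin{array}{c|ccc}
s/u&1&N&N^2\\\hline
\varphi_Y/u&2/N&2&2\\
\varphi_Z/u&1&1+N^{-1}-N^{-2}&2-N^{-2}
\end{array}$$
Thus $|\varphi_Y-\varphi_Z|\le u$. With $\la=\frac12$ and $\mu_1=\mu_2=1$ we get $\theta\le u/2$. Since $h_Y,h_Z\le2u+1$, \eqref{eq:conv} gives $SR^*\le\frac52u+O(1)$.

Let $X$ be uniform. Partition $\Xc$ into blocks of size $2^k$, and let $U$ be the block containing $X$. Define $V$ in the same way with blocks of size $2^{Nk}$. By Lemma \ref{le:list}, up to absolute constants,
\begin{align*}
I(U;Y)&=(2-2/N)u,&I(X;Z|U)&=u,&I(U;Z)&=(1-N^{-2})u,\\
I(V;Z)&=(1-1/N)u,&I(X;Y|V)&=2u.&&
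\end{align*}
So the UV outer bound contains the pair $\big((2-2/N)u,(1-1/N)u\big)$, up to a constant.

For the lower bound on $SR^*$, let $W$ contain a fair coin. On heads, $W$ also contains $U$ and the channel use serves $Z$. On tails, $W$ also contains $V$ and the channel use serves $Y$. Then $I_0\ge(1-1/N)u-O(1)$ and $I_1+I_2\ge\frac32u-O(1)$.

For $\qmf_b$ the functions $\kappa$, $\epsilon_\pm$ and $\theta$ vanish at the input $0$, so the upper bound is multiplied by $\P(X=1)\le\varrho$. For the lower bounds take $\P(X=1)=\varrho$. Take $U$ and $V$ independent given $X$, with $\P(X=1|U)\in\{0,e^{-u}\}$ and $\P(X=1|V)\in\{0,e^{-Nu}\}$. Every estimate above is then multiplied by $\varrho$.
\end{proof}

Letting $k\to\infty$ and then $N\to\infty$, the ratio $SR_{UV}/SR^*$ exceeds any number below $6/5$ in both classes. On $\qmf_a$ the difference is unbounded.

\begin{remark}
Ordinary time-division and superposition coding have sum rate at most the larger single-user capacity. On $\qmf_a$ this is at most $2u+1$. So neither can replace randomized time-division in Theorem \ref{th:main}.
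\end{remark}

\section{Conclusion}
Randomized time-division is within $12.2+3\omega$ nats of the capacity region of every two-receiver discrete memoryless broadcast channel. Large gains from binning or from multi-letter coding therefore require a receiver with large overlap. For binary inputs, the gain is at most a constant number of nats for each transmitted one. Whether that constant can be taken to be zero is the question raised in \cite{ggny}, and it remains open. We have not optimized the constants, and we have not determined whether the outer bounds of \cite{gn22} are also within a constant of capacity on orthogonal channels.

\appendices
\section{Proof of Lemma \ref{le:mm}}\label{app:mm}
This is the min-max argument of \cite{ggny}, applied to the whole region. Let $\mathcal V\subset\mathbb R^4$ be the set of vectors $(I(W;Y),I(W;Z),I_1,I_2)$ obtained from permitted choices of $p(w,x)$ and $\Ac$. By Carath\'eodory's theorem a bounded alphabet for $W$ suffices, so $\mathcal V$ is compact. If a time-sharing variable is included in $W$, the resulting vector dominates the corresponding convex combination in every coordinate.

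Let $\mathcal K$ be the cone generated by the four unit vectors, $(1,1,-1,0)$ and $(1,1,0,-1)$. Then $\mathcal V-\mathcal K$ is closed and convex. Suppose that it does not contain $(R_0-g,R_0-g,R_1,R_2)$. A strictly separating functional is nonzero and is nonnegative on $\mathcal K$. After scaling, it therefore has the form $(\la,\lb,\mu_1,\mu_2)$ with $\la,\mu_1,\mu_2\in[0,1]$. This contradicts the hypothesis.

Hence there are a permitted choice and numbers $t_1,t_2\ge0$ with
$$R_0-g+t_1+t_2\le I_0,\qquad R_1\le I_1+t_1,\qquad R_2\le I_2+t_2.$$
These imply \eqref{eq:rtd}. \hfill$\square$

\section{Proof of Lemma \ref{le:list}}\label{app:list}
1) The ranks are independent of $X$, so we may condition on them and average at the end. The indicators $1\{x\in\Lambda\}$ are independent given $X$. Hence
$$I(X;\Lambda)\le\sum_xI(X;1\{x\in\Lambda\}).$$
The term for $x$ is at most $r_x\ell_x$, by comparison with the Bernoulli$(e^{-\ell_x})$ law. It is also at most the entropy of $1\{X=x\}$, which is at most $r_x\log(1/r_x)+r_x$. So the term is at most
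$$r_x\min\{\ell_x,\log(1/r_x)\}+r_x1\{\ell_x>0\}.$$
This gives the upper bound.

For the lower bound, $\P(\Lambda|x)$ is proportional, as a function of $x$, to $L_x=e^{\ell_x}1\{x\in\Lambda\}$. Given $X=x$ we have $L_x=e^{\ell_x}$, and $L_{x'}$ has mean $1$ for $x'\ne x$. By Jensen's inequality,
$$I(X;\Lambda)=\sum_xr_x\E_x\log\frac{L_x}{\sum_{x'}r_{x'}L_{x'}}\ge\sum_xr_x\log\frac1{r_x+(1-r_x)e^{-\ell_x}}.$$
The last logarithm is $0$ if $\ell_x=0$. It is always at least $\min\{\ell_x,\log(1/r_x)\}-\log2$.

2) The hypothesis says that each rank of $A$ is stochastically at least the corresponding rank of $B$. Given the ranks $\ell_x$ of $A$, we can therefore draw ranks $\ell_x'\le\ell_x$ with the laws required by $B$, independently over $x$. Add each $x\notin\Lambda$ to the list independently with probability $(e^{-\ell_x'}-e^{-\ell_x})/(1-e^{-\ell_x})$, and discard the old ranks. The result has the law of $B$. \hfill$\square$

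\end{document}
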